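\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}

\begin{document}

\title{Recurring Concepts Must Be Relearned: The Computational Cost of Drift for Weighted Majority Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A weighted majority ensemble can survive concept drift by starting over, at a price of $O(KB)$ mistakes per drift for $K$ local classifiers and $B$--bit numbers. If the stream keeps returning to the same $m$ concepts, a learner with unlimited time pays only $O(\log m)$ per drift. We prove that polynomial--time learners cannot obtain this saving, assuming that learning parity with noise (LPN) is hard over prime fields.
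For every polynomial $B$, we construct noise--free streams with only $K^{\epsilon}$ concepts, each visit to a concept lasting $B/3$ instances, on which no polynomial--time learner beats a fair coin over any polynomial horizon. Hence no cost of the form $\poly(K,m)\,B^{1-\epsilon}$ per drift is achievable, even when the drift times are known.
We then let each weight move separately among a few recurring values. In this model, for binary votes, $B\le K^{1-\epsilon}$, and under low--noise binary LPN, starting over is optimal up to a constant factor.
The main tool is a noiseless mixture of few integer affine functions whose values are pseudorandom at an arbitrary polynomial precision.
\end{abstract}
\begin{IEEEkeywords}
Online learning, ensemble of classifiers, concept drift, recurring concepts, mistake bounds, learning parity with noise.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}
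\label{sec:intro}

Many data streams repeat themselves. Electricity demand follows the seasons, attacks on a network come back, and a sensor alternates between a few operating conditions. Stream mining systems therefore store old models in the hope of reusing them \cite{WK96,KTV10,Gama14}. Two difficulties arise. First, nobody says which past concept has returned. Second, a single visit may be too short to learn a concept, so the evidence must be pieced together from many visits.

We study these difficulties in the setting of Canzian, Zhang, and van der Schaar \cite{CZS13}, where the outputs of $K$ local classifiers are aggregated online and the benchmark is a weighted majority rule with arbitrary signed weights. Their drift theorem concerns streams with finitely many concepts and finitely many drifts, and its proof pays anew for every drift. One of their experiments has sources that keep returning to the same few states. This raises a basic question: \emph{can an efficient aggregator pay for learning once per concept, instead of once per drift?}

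With unlimited computation the answer is yes. We show that in polynomial time the answer is no, under the LPN assumptions used in cryptography. Our lower bounds have the following features.

\textbf{CLN: Clean labels.} At every time the label is exactly a weighted majority of the local predictions.

\textbf{ANN: Announced drifts.} The concept can change only at fixed, public times. Drift detection is therefore not the obstacle.

\textbf{ANY: Any efficient aggregator.} The aggregator may be randomized, store the whole past, and predict with a rule of any form.

\textbf{HOR: Any polynomial horizon.} The number of concepts stays at $K^{\epsilon}$ however long the stream runs, and the error rate stays at $1/2$ for every polynomial number of instances.

\textbf{PRE: Any polynomial precision.} With $B$--bit local scores a drift costs $\Omega(B)$ mistakes, even if $B$ is a very large power of $K$. No polynomial in the dimension and the number of concepts bounds this cost.

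\textbf{OPT: Optimality of restarting.} When recurrence takes place source by source, our bound for binary votes matches the cost of restarting up to a constant factor.

Section \ref{sec:rel} discusses earlier work. Section \ref{sec:frame} sets up the model, the upper bounds, and the assumption. Section \ref{sec:main} proves the main theorem. Section \ref{sec:ext} treats sources with recurring states, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Related Works}
\label{sec:rel}

Weighted majority \cite{LW94} and its weight sharing variants \cite{HW98} track a best expert that changes over time. Answering a question of Freund, Bousquet and Warmuth \cite{BW02} showed that a switch back to one of $m$ recurring experts can be made much cheaper than a switch to a new one. These algorithms keep one weight per expert, which takes exponential time if the experts are all the weighted majority rules.

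Long--term memory for linear regression was posed as an open problem in \cite{KAW12}. Efficient algorithms with long--term memory are known for graph labelings \cite{HPP15} and for kernel predictors that take the values $\pm1$ exactly on the data \cite{HPT20}. Our results show that such guarantees do not extend to general linear threshold rules. For the convex version of the problem, Assos, Brahmbhatt, and Hazan \cite{ABH26} derive regret lower bounds for polynomial--time learners from a hypergraph planted clique conjecture. Our work differs in that it counts classification mistakes on clean streams, and obtains a cost per drift that exceeds any given polynomial in the dimension and the number of concepts. Slow drift without recurrence is a different model, studied in \cite{HL94,MCDD26}.

For a single concept, Maass and Tur\'an \cite{MT94} obtained polynomial mistake bounds from cutting plane methods such as Vaidya's \cite{Vai96}. The Perceptron analysis in \cite[Appendices A and C]{CZS13} uses a margin of $1/\sqrt K$ for every threshold function of $K$ votes. Such a margin does not exist in general, because weights of $\Theta(K\log K)$ bits are sufficient \cite{MTT61} and sometimes necessary \cite{Has94}. We do not use those bounds, and we treat the number of bits as a parameter.

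Deriving hardness of prediction from cryptography goes back to \cite{KV94,Blu94}. Hardness results based on lattices \cite{KS09,BRST21,Tie23} view a modular equation as a family of parallel hyperplanes, indexed by the quotient of the modular reduction. We use the same view, with the quotient as part of the concept. However, basis reduction \cite{LLL82,SZB21} breaks the lattice problems behind those results once the precision is large compared with the dimension, which is the regime of our main theorem.

Several of our steps have precedents. LPN is written as a mixture of two subspaces in \cite{CDV21}, and geometrically decreasing noise rates appear in \cite{BCG20}. Hiding a small integer by adding a large random one is the smudging technique of \cite{AJL12}. A bit--by--bit passage from LPN modulo $2$ to LPN modulo $2^r$, like our Lemma \ref{lem:ring}, appears in \cite{LWYY24}. The main new step is the chain of Subsection \ref{sec:chain}, which doubles the precision repeatedly while keeping the number of concepts almost unchanged.

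Table \ref{tab:1} compares our lower bounds with the upper bounds that follow from known techniques.

\begin{table*}
\centering
\caption{Mistakes per drift (per weight in the last row), up to an additive polynomial that does not depend on the horizon.}
\label{tab:1}
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Streams} & \textbf{Precision} & \textbf{Unlimited time} & \textbf{Efficient, upper bound} & \textbf{Efficient, lower bound}\\
\hline
$K^\epsilon$--recurrent, scores & $\log^4K\le B\le \poly(K)$ & $O(\log K)$ & $O(KB)$ & $\Omega(B)$ (Theorem \ref{th:main})\\
$K^\epsilon$--recurrent, votes & $\log^4K\le B\le K^{1-\epsilon}$ & $O(\log K)$ & $O(KB)$ & $\Omega(B)$ (Theorem \ref{th:main})\\
$K^\epsilon$--state, scores & $\log^4K\le B\le \poly(K)$ & $O(K\log K)$ & $O(KB)$ & $\Omega(K^{1-\epsilon}B)$ (Theorem \ref{th:scores})\\
$K$--state, votes & $2\log K\le B\le K^{1-\epsilon}$ & $O(K\log K)$ & $O(KB)$ & not $o(KB)$ (Theorem \ref{th:tight})\\
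$K$--state, votes, per weight & $2\log K\le B\le K^{1-\epsilon}$ & $O(\log K)$ & $O(B)$ & not $o(B)$ (Theorem \ref{th:tight})\\
\hline
\end{tabular}
\end{table*}

\section{Learning Framework and the Hardness Assumption}
\label{sec:frame}

\subsection{Streams and Aggregators}

Logarithms are in base $2$. Fix $K$ and a precision $B\ge\log K$. At time $t$ an \emph{aggregator} receives the local predictions $\vs^{(t)}=(1,s_1^{(t)},\dots,s_K^{(t)})$, predicts a label, and then observes the true label $y^{(t)}\in\{-1,1\}$. The local predictions are either \emph{votes}, which lie in $\{-1,1\}$ as in \cite{CZS13}, or \emph{scores}, which are integers in $[-2^B,2^B]$.

A \emph{concept} is an integer vector $\vw\in[-2^B,2^B]^{K+1}$. The labels follow a hidden sequence of concepts:
\[
y^{(t)}=\sgn(\vw^{(t)}\cdot\vs^{(t)}),\qquad \sgn(0)\triangleq1 .
\]
As usual for mistake bounds, a concept fixes the labeling rule only, and the local predictions are arbitrary.

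Before time $t$ the aggregator also receives an \emph{announcement} $A^{(t)}\subseteq\{0,\dots,K\}$. This set contains every coordinate in which $\vw^{(t)}$ differs from $\vw^{(t-1)}$, and possibly others; $A^{(1)}=\emptyset$. We count drifts and weight changes by
\[
D_N\triangleq|\{t\le N:A^{(t)}\ne\emptyset\}|,\qquad V_N\triangleq\sum_{t\le N}|A^{(t)}| .
\]
A stream has \emph{period} $r$ if $A^{(t)}=\emptyset$ unless $r$ divides $t-1$. In this case $D_N\le N/r$.

We consider two kinds of recurrence. A stream is \emph{$m$--recurrent} if $\vw^{(t)}$ takes at most $m$ values. It is \emph{$m$--state} if each coordinate of $\vw^{(t)}$ takes at most $m$ values.

An aggregator is \emph{efficient} if it is a randomized algorithm that, given $K$, $B$, and $m$, spends time $\poly(K,B,m,t)$ at time $t$. Let $M_N$ be its number of mistakes up to time $N$. It has \emph{cost $c$ per drift} on a class of streams if there is a polynomial $P$ such that, for every stream in the class and every $N$,
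\begin{equation}
\E[M_N]\le c\,D_N+P(K,B,m).
\label{eq:cost}
\end{equation}
The \emph{cost per weight} is defined in the same way with $V_N$. The term $P$ is the allowance for learning each concept once, and its degree is not restricted.

\subsection{Upper Bounds}

The next two lemmas use standard techniques and serve as benchmarks.

\begin{lemma}
\label{lem:unb}
With unlimited time and without using announcements, one can achieve cost $2\log(4m)$ per drift on $m$--recurrent streams, and cost $2\log(4m(K+1))$ per weight on $m$--state streams. In both cases $P=2m(K+1)(B+2)$.
\end{lemma}

\begin{lemma}
\label{lem:eff}
On arbitrary streams, an efficient aggregator achieves cost $O(KB)$ per drift without using announcements. Another one achieves cost $O(B)$ per weight by using them. In both cases $P=O(KB)$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:upper} for both lemmas.
\end{IEEEproof}

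\begin{rem}
The aggregators of Lemma \ref{lem:eff} make no use of recurrence. The first restarts from scratch, and the second forgets what it knew about each announced weight.
\end{rem}

\subsection{The LPN Assumption}

A function is \emph{negligible} if it decreases faster than every inverse polynomial. Fix $\delta\in(0,1)$, a dimension $n$, and a prime $p$, and let $\eta\triangleq n^{-\delta}$. For a uniform secret $\vu\in\F_p^n$, an \emph{LPN sample} is a pair $(\va,\va\cdot\vu+e)$. Here $\va$ is uniform in $\F_p^n$, and $e$ is set to $0$ with probability $1-\eta$ and is drawn uniformly from $\F_p$ otherwise.

\medskip
\noindent\textbf{Assumption LPN$(\delta)$.} \emph{For every constant $c$ there is a negligible function $\nu$ such that, for every prime $p\le2^{n^c}$, no circuit of size $n^c$ distinguishes $n^c$ LPN samples with a common secret from uniform pairs with advantage greater than $\nu(n)$.}
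\medskip

This is the LPN assumption over prime fields \cite{IPS09,BCGI18}, on which indistinguishability obfuscation has been based \cite{JLS21,JLS22}. Notice that the prime may have more than $n$ bits; our main theorem needs this, but it needs only one, arbitrarily small, $\delta>0$. \emph{Binary LPN$(\delta)$} is the same statement for $p=2$ alone. The case $\delta=1/2$ is that of Alekhnovich \cite{Ale03}.

\section{The Cost of a Recurring Concept}
\label{sec:main}

We first reduce the problem to the construction of random--looking values of a few affine functions. We then give the construction and derive the main theorem.

\subsection{Definitions}

In what follows $K^{\Omega(1)}\le n\le K$, all integers have $\poly(n)$ bits, and $K$ is sufficiently large. We set $\lambda\triangleq\lceil\log^2n\rceil$, so that $2^{-\lambda}$ is negligible. We ignore the negligible errors of sampling with fair coins.

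Two random sequences are \emph{indistinguishable} if every circuit of polynomial size has negligible advantage on their prefixes of any polynomial length. A random sequence of pairs $(\vx_\tau,z_\tau)$, $\tau\ge1$, with $z_\tau\in\{0,\dots,Q-1\}$ is \emph{pseudorandom modulo $Q$} if it is indistinguishable from a sequence in which the $z_\tau$ are uniform, independent, and independent of all the $\vx_\tau$.

A random stream, drawn independently of the aggregator, is \emph{unpredictable} if for every efficient aggregator and every polynomially bounded $N$ there is a negligible $\nu$ with $\E[M_N]\ge(1/2-\nu(K))N$.

Suppose that a class of streams supports an unpredictable stream of period $r$. Averaging (\ref{eq:cost}) over that stream with $N=K\lceil P\rceil$ shows that the cost $c$ per drift of any efficient aggregator satisfies
\begin{equation}
c\ge(1/2-o(1))\,r .
\label{eq:period}
\end{equation}

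To turn a number $z\in\{0,\dots,Q-1\}$ into $r\le\log Q$ labels, we use binary search. Write $\zeta\triangleq\lfloor2^rz/Q\rfloor$ with $r$ bits. For $j=1,\dots,r$, let $\xi_j$ be the $r$--bit number formed by the $j-1$ leading bits of $\zeta$, followed by a one and then by zeros. The \emph{search thresholds} of $z$ are
\[
\theta_j\triangleq\lceil\xi_jQ/2^r\rceil\in\{0,\dots,Q-1\}.
\]

\begin{lemma}
\label{lem:search}
Let $(\vx_\tau,z_\tau)$ be pseudorandom modulo $Q$, where $Q=2^r$ or $Q\ge2^{r+\lambda}$. Consider a stream that devotes $r$ consecutive instances to each pair. Suppose that the $j$--th of them has label $\sgn(z_\tau-\theta_j)$, and that its local predictions and announcement are computed from $(\tau,j,\vx_\tau,\theta_j)$ by a fixed circuit of polynomial size. Then the stream is unpredictable.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:search}.
\end{IEEEproof}

\subsection{A Pseudorandom Mixture of Affine Functions}
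\label{sec:chain}

If $z=f(\vx)$ for an integer affine function $f$, then $\sgn(z-\theta)$ is a weighted majority of $(\vx,\theta)$. We therefore look for a pseudorandom sequence in which every $z_\tau$ equals $f(\vx_\tau)$ \emph{over the integers}, for some $f$ in a short list. LPN samples fail to have this form for two reasons: they contain noise, and they are reduced modulo $p$.

We remove the noise by replacing it with samples for a second secret, replacing the noise of those with samples for a third secret, and so on. A \emph{key} is a list $\vu_0,\dots,\vu_n$ of independent uniform vectors in $\F_p^n$. An \emph{index} is a random $g\in\{0,\dots,n\}$ with $\Pr[g\ge j]=\eta^j$ for $0\le j\le n$.

\begin{lemma}
\label{lem:mix}
Assume LPN$(\delta)$. Draw one key, independent uniform vectors $\va_\tau\in\F_p^n$, and independent indices $g_\tau$. The sequence $(\va_\tau,\va_\tau\cdot\vu_{g_\tau}\bmod p)$ is indistinguishable from a sequence of uniform pairs.
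\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:mix}.
\end{IEEEproof}

We now turn to the modular reduction. Identify $\F_p$ with $\{0,\dots,p-1\}$, and call $p$ a $b$--bit prime if $2^{b-1}<p<2^b$. A \emph{stage} draws its keys once. For each sample it draws fresh indices and fresh \emph{public data}, and it evaluates an integer linear form $\Lambda$ of the public data. There are two types.

\textbf{Plain stage.} Let $p$ be a $b$--bit prime. The public data are the bits $a_{il}$ of a uniform $\va\in\F_p^n$, where $a_i=\sum_{l<b}2^la_{il}$. Set
\[
\Lambda\triangleq\sum_{i,l}a_{il}\,(2^lu_{g,i}\bmod p),\quad Q\triangleq p,\quad C\triangleq nb .
\]

\textbf{Double stage.} There are two independent keys and two independent indices. The public data are independent uniform vectors $\va,\va'\in\F_p^n$. Set
\[
\Lambda\triangleq\va\cdot\vu_g+p\,\va'\cdot\vu'_{g'},\quad Q\triangleq p^2,\quad C\triangleq np .
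\]

In both types the coefficients of $\Lambda$ lie in $[0,Q)$, and $0\le\Lambda<CQ$. For the double stage this follows from $(p-1)^2(p+1)<p^3$. We define the \emph{output} $z$ and the \emph{carry} $\kappa$ by
\[
\Lambda=z+Q\kappa,\qquad0\le z<Q,\qquad0\le\kappa<C .
\]

\begin{lemma}
\label{lem:stage}
Assume LPN$(\delta)$. For both types of stage, the sequence of public data and outputs is indistinguishable from the same sequence with the outputs replaced by fresh uniform elements of $\{0,\dots,Q-1\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:mix}.
\end{IEEEproof}

A plain stage has few possible carries, so its carry can be made part of the concept. However, it uses more inputs than it produces bits. A double stage uses only $2n$ inputs, but it has far too many possible carries. Its useful property is that \emph{the output is about twice as long as the carry}. We can thus publish its carry, masked by the output of a stage of about half the size. Removing the mask is a linear operation, which the concept can perform.

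Formally, a \emph{chain} consists of independent stages $0,\dots,L$, with $L=O(\log n)$. Stage $0$ is plain with a $4\lambda$--bit prime, and
\begin{equation}
Q_{\ell-1}\ge2^\lambda C_\ell,\qquad\ell=1,\dots,L .
\label{eq:link}
\end{equation}
After the keys have been drawn, each sample is generated as follows.
\begin{itemize}
\item[\textbf{1.}] \textbf{Indices:} draw the indices of all stages. If their sum exceeds $\lceil\sqrt{\log n}\rceil$, set all of them to $0$.
\item[\textbf{2.}] \textbf{Evaluation:} draw the public data of each stage $\ell$, and compute $z_\ell$ and $\kappa_\ell$.
\item[\textbf{3.}] \textbf{Masking:} set $c_\ell\triangleq z_{\ell-1}+\kappa_\ell$ for $\ell=1,\dots,L$.
\item[\textbf{4.}] \textbf{Output:} return $(\vx,z_L)$, where $\vx$ lists all the public data and $c_1,\dots,c_L$.
\end{itemize}

\begin{lemma}
\label{lem:chain}
Assume LPN$(\delta)$. The samples of a chain are pseudorandom modulo $Q_L$. Moreover, the keys determine a list of at most $n^2$ integer affine functions such that every sample satisfies $z_L=f(\vx)$ for some $f$ in the list. The coefficients of these functions and the entries of $\vx$ have absolute value at most $H\triangleq C_0Q_0Q_1\cdots Q_L$.
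\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:chain}.
\end{IEEEproof}

\subsection{The Lower Bound}

\begin{theorem}
\label{th:main}
Assume LPN$(\delta)$ for some $\delta>0$. Let $\epsilon\in(0,1)$, and let $B=B(K)\ge\log^4K$ be bounded by a polynomial. There is an unpredictable stream of scores that is always $K^\epsilon$--recurrent and has period $\lceil B/3\rceil$. If $B\le K^{1-\epsilon}$, there is also such a stream of votes.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\begin{corollary}
\label{cor:main}
In the setting of Theorem \ref{th:main}, every efficient aggregator has cost at least $(1/6-o(1))B$ per drift on $K^\epsilon$--recurrent streams. In particular, there are no constants $a,\gamma>0$ for which an efficient aggregator has cost $(Km)^aB^{1-\gamma}$ per drift on all $m$--recurrent streams of scores.
\end{corollary}
\begin{IEEEproof}
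The first claim is (\ref{eq:period}). For the second, take $m\le K$ and $B=K^{\lceil(2a+1)/\gamma\rceil}$, so that $(Km)^aB^{1-\gamma}\le B/K$.
\end{IEEEproof}

\begin{rem}
For $B=K^{\lceil1/\epsilon\rceil}$, a drift to a recurring concept costs at least $(KB)^{1-\epsilon}$, while a drift to a completely new concept costs $O(KB)$. With unlimited time, the first kind of drift costs $O(\log K)$.
\end{rem}

\begin{rem}
Both difficulties mentioned in Section \ref{sec:intro} are needed. If the $m$ concepts were known, the aggregator of Lemma \ref{lem:unb} would be efficient. If the identity of the active concept were announced, $m$ separate cutting plane learners would make $O(mKB)$ mistakes in total.
\end{rem}

\section{Extension to Sources with Recurring States}
\label{sec:ext}

In a distributed system the sources need not drift together. Each may move among its own few states, with one appropriate weight for each state. This is the $m$--state model. Only $m(K+1)$ numbers are ever used, yet a drift can now be as expensive as a restart in both $K$ and $B$.

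\subsection{Scores}

\begin{theorem}
\label{th:scores}
Under the hypotheses of Theorem \ref{th:main}, there is an unpredictable stream of scores that is always $K^\epsilon$--state and has period $\lfloor K^{1-\epsilon}\rfloor\lceil B/3\rceil$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\subsection{Votes}

For votes there is no room for many separate copies of a chain. Instead, all samples share one vector of static weights, and the noise is stored in the states of a few additional sources.

\begin{lemma}
\label{lem:ring}
Assume binary LPN$(\delta)$, and let $\vu$ be uniform in $\{0,\dots,2^r-1\}^n$. For each sample, draw a uniform $\vx\in\{0,1\}^n$ and an $r$--bit number $e$ whose bits are independently $1$ with probability $\eta/2$. The samples $(\vx,(\vx\cdot\vu+e)\bmod2^r)$ are pseudorandom modulo $2^r$.
\end{lemma}

\begin{theorem}
\label{th:votes}
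Assume binary LPN$(\delta)$, and let $2\log K\le B\le K^{\delta'}$ for a constant $\delta'<\delta$. Let $h=h(K)\to\infty$ and $1\le k\le K/(8h)$ be integers. There is an unpredictable stream of votes that is always $K$--state, has period $k\lfloor B/2\rfloor$, and announces at most $4kh$ weights at each drift.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:votes} for the lemma and the theorem.
\end{IEEEproof}

\begin{theorem}
\label{th:tight}
Assume binary LPN$(\delta)$, and let $B$ be as in Theorem \ref{th:votes}. On $K$--state streams of votes, efficient aggregators achieve cost $O(KB)$ per drift and cost $O(B)$ per weight. No efficient aggregator achieves cost $o(KB)$ per drift or cost $o(B)$ per weight.
\end{theorem}
\begin{IEEEproof}
The upper bounds are Lemma \ref{lem:eff}. Suppose that the cost is $KB/\phi$ per drift or $B/\phi$ per weight, with $\phi\to\infty$. Apply Theorem \ref{th:votes} with $h=\lfloor\min\{\sqrt\phi,\log K\}\rfloor$ and $k=\lfloor K/(8h)\rfloor$. Then $D_N=O(hN/(KB))$ and $V_N=O(hN/B)$. In both cases $\E[M_N]\le O(hN/\phi)+P$. This is $o(N)$ for $N=K\lceil P\rceil$, which contradicts unpredictability.
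\end{IEEEproof}

\begin{rem}
Every weighted majority of $K$ votes has a representation with $B=O(K\log K)$ \cite{MTT61}, so restarting always costs $O(K^2\log K)$ per drift. If binary LPN$(\delta)$ holds for every $\delta<1$, Theorem \ref{th:tight} rules out cost $K^{2-\epsilon}$ for every $\epsilon>0$, even on $K$--state streams. With unlimited time these streams cost $O(K\log K)$ per drift.
\end{rem}

\section{Conclusion}
\label{sec:con}

Under LPN, an efficient weighted majority ensemble cannot pay for a concept only once. The cost of a drift among a few recurring concepts grows linearly with the precision, as it does for new concepts. When the sources recur separately, restarting is optimal up to a constant factor for votes and up to a factor $K^\epsilon$ for scores.

These lower bounds are conditional, and they concern worst--case local predictions and large weights. They do not exclude gains from memory under margin or distributional assumptions. One gap also remains: for $m$--recurrent streams we determine the dependence on $B$, but the bounds $\Omega(B)$ and $O(KB)$ differ by a factor $K$.

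\appendices

\section{Proofs of Lemmas \ref{lem:unb} and \ref{lem:eff}}
\label{app:upper}

\begin{IEEEproof}[Proof of Lemma \ref{lem:unb}]
We combine halving with weight sharing \cite{LW94,HW98}. A \emph{table} is an $m\times(K+1)$ array of integers in $[-2^B,2^B]$. There are at most $2^{m(K+1)(B+2)}$ tables. A \emph{pointer} selects a concept from a table: it selects one row in the recurrent model, and one entry per column in the state model. A \emph{move} sets the row, or the entry of one column, to a given position. The number of moves is $\mu=m$ or $\mu=m(K+1)$, respectively.

The aggregator keeps a mass on each pair of a table and a pointer, and predicts with the heavier label. Initially a total mass $1$ is spread evenly over the tables, with the pointer on the first row. A \emph{sharing step} redistributes the mass according to the Markov kernel that makes $j\ge0$ uniformly random moves with probability $(3/4)4^{-j}$. The aggregator performs one sharing step at the start. After each mistake it deletes the mass of the pairs that were wrong, and performs another sharing step.

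Right after the $M$--th deletion the total mass is at most $2^{-M}$. Take a table that represents the stream and has $\vw^{(1)}$ as its first row. Its pointer can visit the true concepts at the $M$ mistake times with $J$ moves in total, where $J\le D_N$ or $J\le V_N$, respectively. The mass that follows this path is never deleted. Hence
\[
2^{-m(K+1)(B+2)}(3/4)^M(4\mu)^{-J}\le2^{-M}.
\]
Since $\log(3/2)>1/2$, we obtain $M\le2m(K+1)(B+2)+2J\log(4\mu)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:eff}]
Let $R=2^{B+1}$ and $\rho=2^{-B}/(4(K+1))$, so that $\log((K+1)R/\rho)=O(B)$. For a concept $\vw$, consider the cube of side $2\rho$ centered at $\vw+(1/2,0,\dots,0)$. It lies in the box $[-R,R]^{K+1}$. Since $\vw\cdot\vs$ is an integer, every $\vv$ in the cube satisfies $y\,\vv\cdot\vs\ge1/4$ whenever $y=\sgn(\vw\cdot\vs)$.

For the first claim we follow \cite{MT94}. Vaidya's method \cite{Vai96} proposes points in polynomial time. If a fixed cube of side $2\rho$ lies in the box, at most $M_0=O(K\log((K+1)R/\rho))$ proposals can be answered by a halfspace that contains the cube and excludes the proposal. We predict with the current proposal, and after a mistake we answer with the halfspace $y\,\vv\cdot\vs\ge1/4$. We restart after $M_0+1$ mistakes, or earlier if the method reports that no cube remains. Every completed run contains a drift, so $M_N\le(M_0+1)(D_N+1)$.

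For the second claim we maintain a convex set $\mathcal P$, initially the box. For each announced coordinate $i$, we replace $\mathcal P$ by the set of points of the box that agree with some point of $\mathcal P$ outside coordinate $i$. At time $t$ we predict with a point whose distribution is within statistical distance $t^{-2}$ of uniform on $\mathcal P$. We then intersect $\mathcal P$ with $\{\vv:y^{(t)}\vv\cdot\vs^{(t)}\ge0\}$. By induction, $\mathcal P$ contains the cube of the current concept at every prediction, and it contains some cube of side $2\rho$ at all times.

If the intersection at time $t$ keeps a fraction $q_t$ of the volume, the probability of a mistake is at most $1-q_t+t^{-2}\le\ln(1/q_t)+t^{-2}$. Next, let $\mathcal P'$ be the projection of $\mathcal P$ along coordinate $i$. The length of the chord above a point of $\mathcal P'$ is a nonnegative concave function, and it is at least $2\rho$ somewhere. Comparing with a cone gives $\vol\mathcal P\ge2\rho\vol\mathcal P'/(K+1)$. Thus an announced coordinate multiplies the volume by at most $(K+1)R/\rho$. Summing over time,
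\[
\E[M_N]\le(K+1)\ln\frac R\rho+V_N\ln\frac{(K+1)R}\rho+2 .
\]
Finally, $\mathcal P$ is the projection of a polytope with $O(Kt)$ variables and constraints, so linear programming gives a separation oracle for it. It can therefore be rounded \cite{GLS88} and sampled \cite{DFK91} in time $\poly(K,B,t)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:search}}
\label{app:search}

\begin{IEEEproof}
Since $z$ and $\xi_j$ are integers,
\[
z\ge\theta_j\iff2^rz/Q\ge\xi_j\iff\zeta\ge\xi_j .
\]
The last condition holds exactly when the $j$--th leading bit of $\zeta$ is $1$. Thus the labels are the bits of $\zeta$, and $\theta_j$ is a function of the earlier labels.

Suppose first that the $z_\tau$ are uniform, independent, and independent of the $\vx_\tau$. Each value of $\zeta$ has $\lfloor Q/2^r\rfloor$ or $\lceil Q/2^r\rceil$ preimages. Hence $\zeta$ is uniform if $Q=2^r$, and it is within statistical distance $2^r/Q\le2^{-\lambda}$ of uniform otherwise. If every $\zeta$ is exactly uniform, each label is a fair coin independent of everything the aggregator has seen. So $\E[M_N]/N$ is within $N2^{-\lambda}$ of $1/2$.

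Now consider the test that builds the stream from a given sequence of pairs, runs the aggregator, and reports whether it errs at a uniformly random time $t\le N$. This test has polynomial size and accepts with probability $\E[M_N]/N$. By pseudorandomness, this probability changes negligibly when the true sequence is used.
\end{IEEEproof}

\section{Proofs of Lemmas \ref{lem:mix} and \ref{lem:stage}}
\label{app:mix}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mix}]
Fix a polynomial number $T$ of samples. Let $\mathcal H_j$ be the distribution in which the second component of sample $\tau$ is $\va_\tau\cdot\vu_{g_\tau}\bmod p$ if $g_\tau<j$, and is a fresh uniform value otherwise. Then $\mathcal H_0$ is uniform, and $\mathcal H_n$ is within statistical distance $T\eta^n$ of the true distribution.

Let $j<n$, and let $(\va_\tau,\beta_\tau)_{\tau\le T}$ be either LPN samples or uniform pairs. Draw $\vu_0,\dots,\vu_{j-1}$ and independent indices $g_\tau$. If $g_\tau<j$, output $(\va_\tau,\va_\tau\cdot\vu_{g_\tau}\bmod p)$. Otherwise output $(\va_\tau,\beta_\tau)$.

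Uniform pairs yield $\mathcal H_j$. For LPN samples, call the secret $\vu_j$. A pair that is passed on then has second component $\va_\tau\cdot\vu_j$ with probability $1-\eta$, and a fresh uniform value otherwise. Since $\Pr[g=j\mid g\ge j]=1-\eta$, this yields $\mathcal H_{j+1}$. The $n$ reductions have a common polynomial size bound, so their advantages have a common negligible bound, and their sum is negligible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:stage}]
For a plain stage $z=\va\cdot\vu_g\bmod p$, and the claim is Lemma \ref{lem:mix}.

For a double stage, write $\va\cdot\vu_g=\beta+pq$ with $0\le\beta<p$, and let $\beta'=\va'\cdot\vu'_{g'}\bmod p$. Then
\[
z=\beta+p\,\big((q+\beta')\bmod p\big).
\]
By Lemma \ref{lem:mix} for the second key, we may replace every $\beta'$ by a fresh uniform value; the reduction draws the first key, $\va$, and $g$ by itself. Now $(q+\beta')\bmod p$ is uniform and independent of $(\va,\va',\beta,q)$ and of the other samples. So it can be drawn afresh, without knowledge of $q$. The first key then enters only through $\beta$. By Lemma \ref{lem:mix} again, we may replace every $\beta$ by a fresh uniform value. Both digits of $z$ in base $p$ are now uniform and independent.
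\end{IEEEproof}

\section{Proof of Lemma \ref{lem:chain}}
\label{app:chain}

\begin{IEEEproof}
Let $G\le2L+1$ be the number of indices in a sample, and let $h=\lceil\sqrt{\log n}\rceil$.

\emph{The list.} Since $\kappa_\ell=c_\ell-z_{\ell-1}$, the following identities hold over the integers:
\begin{align*}
z_0&=\Lambda_0-Q_0\kappa_0,\\
z_\ell&=\Lambda_\ell-Q_\ell c_\ell+Q_\ell z_{\ell-1},\qquad\ell=1,\dots,L .
\end{align*}
Once the keys, the indices, and $\kappa_0$ are fixed, they express $z_L$ as an integer affine function of $\vx$. There are at most $(G+1)^h=n^{o(1)}$ index vectors with sum at most $h$, and there are $C_0=4n\lambda$ values of $\kappa_0$. Hence the list has at most $n^{1+o(1)}\le n^2$ members.

The three terms in the expression for $z_\ell$ involve disjoint entries of $\vx$, and only the last has a constant term. By induction, all coefficients of $z_\ell$, including the constant, have absolute value at most $C_0Q_0\cdots Q_\ell$. The public data of stage $\ell$ are smaller than $Q_\ell$, and $c_\ell<2Q_{\ell-1}$ by (\ref{eq:link}). So the entries of $\vx$ are at most $H$ as well.

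\emph{Pseudorandomness.} Fix a polynomial number $T$ of samples. If the indices of a sample sum to more than $h$, they dominate some nonnegative integer vector with sum $h+1$. There are at most $G^{h+1}$ such vectors, and each is dominated with probability at most $\eta^{h+1}$. Thus the reset in Step 1 changes the distribution by at most $T(G\eta)^{h+1}$. This is negligible, because $G\eta\le n^{-\delta/2}$ and $h\to\infty$. We may therefore omit the reset, which makes the stages independent.

For $0\le\ell\le L$, let $\mathcal H_\ell$ be the distribution in which, in every sample, each $c_j$ with $j\le\ell$ is replaced by a fresh uniform element of $\{0,\dots,Q_{j-1}-1\}$. All outputs and carries are still computed from their own stages, as in Step 2. Then $\mathcal H_0$ is the true distribution.

In $\mathcal H_\ell$ the carry $\kappa_\ell$ is not used. Stage $\ell$ thus affects the samples only through its public data and its output $z_\ell$. By Lemma \ref{lem:stage} we may replace every $z_\ell$ by a fresh uniform value; the reduction generates all other stages by itself.

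If $\ell<L$, this uniform value occurs only in $c_{\ell+1}=z_\ell+\kappa_{\ell+1}$. Conditionally on everything else, $c_{\ell+1}$ is then within statistical distance $C_{\ell+1}/Q_\ell\le2^{-\lambda}$ of uniform on $\{0,\dots,Q_\ell-1\}$. Hence we are within distance $T2^{-\lambda}$ of $\mathcal H_{\ell+1}$. If $\ell=L$, we have reached a distribution in which the values $z_L$ are uniform, independent, and independent of all the vectors $\vx$.

There are $O(\log n)$ steps, and their reductions have a common polynomial size bound. The total advantage is therefore negligible.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:scores}}
\label{app:main}

Let $n=\lfloor K^{\epsilon/2}\rfloor$ and $r=\lceil B/3\rceil$. For large $K$ we have $\lambda\ge\log K+3$. Primes of all the lengths used below exist by Bertrand's postulate.

\begin{IEEEproof}[Proof of Theorem \ref{th:main} for scores]
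Let $b=\lfloor B/5\rfloor$ and $L=\lceil\log b\rceil=O(\log n)$. For $\ell=1,\dots,L$, let stage $\ell$ be a double stage with a $b_\ell$--bit prime, where
\[
b_\ell=\lceil b\,2^{\ell-L}\rceil+2\lambda .
\]
We check (\ref{eq:link}). Since $b_1\le2\lambda+2$,
\[
2^\lambda C_1<n2^{3\lambda+2}\le2^{4\lambda-1}<Q_0 .
\]
For $\ell\ge2$ we have $2b_{\ell-1}\ge b_\ell+2\lambda-1$, so
\[
Q_{\ell-1}>2^{2b_{\ell-1}-2}\ge2^{b_\ell+2\lambda-3}\ge2^\lambda n2^{b_\ell}>2^\lambda C_\ell .
\]
Moreover, $Q_L>2^{2b+4\lambda-2}\ge2^{r+\lambda}$. Since $B\ge\log^4K$,
\[
\log H\le\log(4n\lambda)+4\lambda+2\sum_{\ell=1}^Lb_\ell\le4b+O(\log^3K)\le B .
\]

For each sample $(\vx,z)$ of the chain we create $r$ instances. The scores of the $j$--th instance are the entries of $\vx$ and the threshold $\theta_j$, padded with zeros. This uses $4n\lambda+L(2n+1)+1=o(K^\epsilon)$ scores, all at most $H\le2^B$. The concept for these $r$ instances is the coefficient vector of $f(\vx)-\theta$, where $f$ is a member of the list of Lemma \ref{lem:chain} with $z=f(\vx)$. All coordinates are announced between consecutive samples.

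The stream has period $r$ and at most $n^2\le K^\epsilon$ concepts. Its labels are $\sgn(z-\theta_j)$, so it is unpredictable by Lemmas \ref{lem:search} and \ref{lem:chain}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main} for votes]
Let $L=1$, and let stage $1$ be plain with a $\lfloor B/2\rfloor$--bit prime. Then $C_1\le nB\le K$, so (\ref{eq:link}) holds. Also $Q_1\ge2^{r+\lambda}$ and $\log H\le B/2+O(\lambda)$.

The public data are already bits. Write $c_1$ with $4\lambda+1$ bits and $\theta$ with $\lfloor B/2\rfloor$ bits. Then $f(\vx)-\theta=\alpha_0+\sum_i\alpha_iv_i$, where the $v_i$ are $O(nB)=o(K)$ bits and $|\alpha_i|\le2^{4\lambda}H$. With the votes $s_i=2v_i-1$,
\[
2(f(\vx)-\theta)=\Big(2\alpha_0+\sum_{i\ge1}\alpha_i\Big)+\sum_{i\ge1}\alpha_is_i .
\]
These weights are at most $(K+2)2^{4\lambda}H\le2^B$ in absolute value, and they depend only on $f$. Unused votes are $1$ and have weight $0$. The rest of the proof is as for scores.
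\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:scores}]
Take $k=\lfloor K^{1-\epsilon}\rfloor$ disjoint blocks of $\lfloor K^\epsilon\rfloor$ scores. Each period uses the next $k$ samples of the chain for scores. The weights of block $i$ are the coefficients of $f(\vx)-\theta$ for the $i$--th of these samples, with the constant term placed on an additional score of the block. All other weights, including $w_0$, are $0$.

The period consists of the $k$ binary searches, one after the other. During the $i$--th search, block $i$ holds $(1,\vx,\theta_j)$ and all other scores are $0$. All coordinates are announced between periods. The concept is constant for $kr$ instances, and each weight takes at most $n^2\le K^\epsilon$ values. Lemma \ref{lem:search} applies as before.
\end{IEEEproof}

\section{Proofs of Lemma \ref{lem:ring} and Theorem \ref{th:votes}}
\label{app:votes}

\begin{IEEEproof}[Proof of Lemma \ref{lem:ring}]
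Write $\vu=\sum_{l<r}2^l\vu^{[l]}$ and $e=\sum_{l<r}2^le_l$, where the $\vu^{[l]}\in\{0,1\}^n$ are independent and uniform. Let $z=(\vx\cdot\vu+e)\bmod2^r$ and
\[
\Sigma_j=\sum_{l<j}2^l(\vx\cdot\vu^{[l]}+e_l).
\]
The $j$ lowest bits of $z$ are those of $\Sigma_j$, and the next bit is
\[
\big(\lfloor\Sigma_j/2^j\rfloor+\vx\cdot\vu^{[j]}+e_j\big)\bmod2 .
\]
Let $\mathcal H_j$ keep the $j$ lowest bits of each $z$ and replace the others by fresh uniform bits. Given binary pairs $(\vx,\beta)$, draw $\vu^{[l]}$ once and $e_l$ for each pair, for all $l<j$. Output $\vx$, the $j$ lowest bits of $\Sigma_j$, the bit $(\lfloor\Sigma_j/2^j\rfloor+\beta)\bmod2$, and uniform higher bits. LPN samples yield $\mathcal H_{j+1}$, and uniform pairs yield $\mathcal H_j$. Hence the true distribution $\mathcal H_r$ is indistinguishable from the uniform distribution $\mathcal H_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:votes}]
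Use Lemma \ref{lem:ring} with $n=\lfloor K/4\rfloor$ and $r=\lfloor B/2\rfloor$. Whenever $e$ has more than $h$ ones, replace it by $0$. This has probability at most $(r\eta)^{h+1}$ per sample, which is negligible because $r\eta=O(K^{\delta'-\delta})$ and $h\to\infty$. The samples therefore remain pseudorandom.

Each sample now satisfies, over the integers,
\[
z=\vx\cdot\vu+v_1+\dots+v_h+v_{h+1},
\]
where $v_1,\dots,v_h\in\{0,1,2,4,\dots,2^{r-1}\}$ add up to $e$, and $v_{h+1}=-2^r\kappa$ with $\kappa\in\{0,\dots,n\}$.

Each period uses the next $k$ samples and runs their binary searches in order. Let $v_{i,1},\dots,v_{i,h+1}$ be the numbers of the $i$--th sample. We use three groups of votes.
\begin{itemize}
\item There are $n$ votes $2x_q-1$, $q=1,\dots,n$, with static weights $u_q$.
\item There are $r$ votes $2\theta^{[l]}-1$, where $\theta^{[l]}$ is bit $l$ of the current threshold $\theta$. Their static weights are $-2^l$.
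\item For each $i\le k$ and $q\le h+1$ there are two votes, both with weight $v_{i,q}$. The first is always $1$. The second is $1$ during the $i$--th search and $-1$ otherwise.
\end{itemize}
The weight $w_0=\sum_qu_q-(2^r-1)$ is static as well. Unused votes are $1$ and have weight $0$. During the $i$--th search,
\[
\vw\cdot\vs=2\Big(\vx\cdot\vu-\theta+\sum_{q\le h+1}v_{i,q}\Big)=2(z-\theta).
\]

The number of votes used is $n+r+2k(h+1)\le K/4+r+K/2\le K$. All weights have absolute value at most $K2^r\le2^B$, and each takes at most $\max\{r,n\}+1\le K$ values. Only the $2k(h+1)\le4kh$ weights of the third group change, and only between periods. We announce all of them at those times. The period is $kr$, and the stream is unpredictable by Lemma \ref{lem:search}.
\end{IEEEproof}

\end{document}
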